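# A Half-Dimension Law for Multicategory Recognition of Gaussian Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $Q$ independent isotropic normal patterns is observed with isotropic normal errors, at sigma-ratio $\lambda=\sigma/\sigma_E$. Any number of raw measurements may be taken. The stored patterns and the observation are reduced to $L$ real features by two arbitrary maps, chosen before the patterns are drawn, and are compared by Euclidean distance. For fixed $L$ and $r>0$, with $Q=\lceil\lambda^r\rceil$ and $\lambda\to\infty$, the least probability of error is shown to be $\lambda^{-\max(L-r,\lceil L/2\rceil)+o(1)}$. If the two maps must coincide on the standardized data, $\lceil L/2\rceil$ is replaced by 1. For fixed $\lambda$ and $L\to\infty$, linear features have the best exponential rate of error whenever $Q\le(1+\lambda^2/2)^{L/5}$.

## 1. *Introduction*

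A system that recognizes faces or fingerprints commonly reduces each pattern to a short list of features and searches its file by distance. Bledsoe [1] analyzed this procedure when the features are the measurements themselves. For normal densities and small errors, each measurement multiplies the fraction of the file to be searched by about $2^{1/2}\sigma_E/\sigma$. He believed that something like this "dimensional effect" occurs in every system, and he expected nonlinear transformations of the measurements to do harm.

Features are now usually nonlinear functions of a great many raw measurements. This paper asks how small the error can be when only the number $L$ of features is limited. The principal results, all for the normal model, are in Section 3.

For fixed $L$ and large $\lambda$, linear features are optimal, within a factor depending only on $L$, up to $\lambda^{\lfloor L/2\rfloor}$ categories. At that point the least error almost stops growing. It remains $\lambda^{-\lceil L/2\rceil}$, apart from logarithms, for every larger population of size polynomial in $\lambda$. For $L\ge3$ this requires different maps for the file and the observation. For large $L$, Bledsoe's factor $2^{1/2}$ is shown to be unavoidable over an exponential range of population sizes.

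Earlier work limits the number of stored bits [2], proves linear features optimal for a correlation criterion [3], or bounds the dimension needed for worst-case comparisons [4]. Closest in method are the Borsuk–Ulam bounds on sign-rank of Hatami, Hosseini and Meng [5] and of Frick, Hosseini and Vasileuski [6]. These concern representations without errors; approximate versions are studied in [7]. To our knowledge, the dependence of the least error on $Q$, $L$ and $\lambda$ has not been determined before.

## 2. *Linear Case*

*Assumption.* The $Q\ge2$ stored patterns are independent, with law $N(0,\sigma^2I)$ in $\mathbb R^K$. One of them is observed with an independent error of law $N(0,\sigma_E^2I)$.

We rescale the patterns and the observation to unit variance. The true pattern $X$ and the observation $x$ are then standard normal, and

$$x=\rho X+(1-\rho^2)^{1/2}e,\qquad \rho=\lambda/(1+\lambda^2)^{1/2},$$

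where $e$ is standard normal and independent of $X$. Another stored pattern is denoted by $Z$, and the normal distribution function by $\Phi$.

*Definition 1.* An *$L$-feature system* consists of Borel maps $S,T:\mathbb R^K\to\mathbb R^L$ and $T_0:\mathbb R^K\to\mathbb R$, fixed before the patterns are drawn. It selects the stored pattern $z$ with the greatest score

$$h(x,z)=\langle S(x),T(z)\rangle+T_0(z).$$

It is a *distance system* if $T_0=-|T|^2/2$, so that it minimizes $|S(x)-T(z)|$. A distance system is *linear* if $T$ is linear, and *symmetric* if $S=T$.

*Definition 2.* The fraction of the population searched in reaching $X$ is

$$U(x,X)=\Pr\{h(x,Z)\ge h(x,X)\mid x,X\}.$$

Its mean is the quantity $F$ of [1]. With ties counted as errors, the probability of error is (compare [8])

$$P_Q=E[1-(1-U)^{Q-1}],\qquad P_2=F.$$

Let $P^*$ be the infimum of $P_Q$ over all $K$ and all $L$-feature systems. Let $P^{\rm sym}$ be the corresponding infimum over symmetric systems.

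Errors are of two kinds, according as $U$ is large or small. Put

$$A=\Pr\{U>1/Q\},\qquad B=\Pr\{h(x,Z)\ge h(x,X),\ U\le1/Q\}.$$

LEMMA 1. $\frac13(A+QB)\le P_Q\le QF$.

PROOF. We have $A+QB=E\min(1,QU)$ and

$$QU\ge1-(1-U)^{Q-1}\ge1-\exp(-QU/2)\ge\tfrac13\min(1,QU).\qquad\text{Q.E.D.}$$

Until Section 3.3, $c$ and $C$ denote positive constants depending only on $L$. The next theorem is elementary and is recorded for comparison.

THEOREM 1. *If $K\ge L$, the best linear system has $F\le(1+\lambda^2/2)^{-L/2}$. For $\lambda\ge1$ it has*

$$c\min(1,Q\lambda^{-L})\le P_Q\le C\min(1,Q\lambda^{-L}).$$

PROOF. After a rotation, $T$ depends on only $L$ coordinates. In these coordinates the Bayes rule selects the pattern nearest to $x/\rho=X+e/\lambda$. For this rule

$$F=E\,\Phi(-\lambda|X-Z|/2)\le E\exp(-\lambda^2|X-Z|^2/8)=(1+\lambda^2/2)^{-L/2}.$$

Also, if $\lambda\ge1$, then $U\ge c\lambda^{-L}$ on the event $|X|\le1$, $1\le|e|\le2$. Apply Lemma 1. Q.E.D.

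## 3. *Nonlinear Case*

Question: Can $L$ nonlinear features, formed from arbitrarily many measurements, improve on Theorem 1? If so, for which $Q$, and by how much?

### 3.1 *The Half-Dimension Effect*

THEOREM 2. *Let $k=\lceil L/2\rceil$, $\lambda\ge1$ and $Q\ge2$. Then*

$$c\min\{Q\lambda^{-L},\ \lambda^{-k}\}\le P^*\le C\min\Big\{Q\lambda^{-L},\ \Big(\frac{\ln (Q\lambda)}{\lambda}\Big)^{k}\Big\}.$$

*The upper bound is achieved by distance systems with $K\le C\ln(Q\lambda)$.*

For the lower bound we place patterns on a fine subdivision of a simplex and force an error among them. The topological step is the van Kampen–Flores argument, with an added constraint in the manner of [9].

PROOF OF THE LOWER BOUND. Fix any $K$ and any $L$-feature system. Put $n=L+3$ and

$$m=\lceil2n^2(1-\rho)^{-1/2}\rceil\le C\lambda.$$

Give the simplex $\{v\in\mathbb R^n:v_i\ge0,\ \sum v_i=1\}$ its edgewise triangulation [10]. The vertices lie in $m^{-1}\mathbb Z^n$, and two vertices of one cell differ by at most $1/m$ in each coordinate. Cells of all dimensions are included. A ball of radius $1/m$ meets at most $C$ cells.

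*Step 1: patterns and observations.* Let $G_1,\dots,G_n$, a vector $\zeta_v$ for each vertex, and a vector $\xi_\Delta$ for each cell be independent standard normal vectors in $\mathbb R^K$. Write $\hat v=v/|v|$ and $G(v)=\sum_i\hat v_iG_i$. To the vertex $v$ assign the pattern

$$X_v=\rho^{1/2}G(v)+(1-\rho)^{1/2}\zeta_v.$$

In each cell $\Delta$ choose a vertex $p$. To $\Delta$ assign the observation

$$x_\Delta=\rho^{1/2}G(p)+\sum_{v\in\Delta}q_v\zeta_v+\Big(1-\rho-\sum_{v\in\Delta}q_v^2\Big)^{1/2}\xi_\Delta,\qquad q_v=\frac{\rho(1-\langle\hat p,\hat v\rangle)}{(1-\rho)^{1/2}},$$

where the sums run over the vertices of $\Delta$. Since $|\hat p-\hat v|\le2n/m$, we have

$$\sum q_v^2\le\frac{4n^5}{m^4(1-\rho)}\le1-\rho,$$

so the square root exists.

Both $x_\Delta$ and $X_v$ are standard normal. For $v\in\Delta$ their cross-covariance is exactly $\rho I$. If $v'$ lies in a face of the large simplex disjoint from a face containing $\Delta$, then $X_{v'}$ is built from different normal vectors. In that case

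$$(x_\Delta,X_v,X_{v'})\ \text{ has the law of }\ (x,X,Z).\tag{1}$$

*Step 2: counting.* The set $\{y\in\mathbb R^n:\sum y_i=0,\ \sum|y_i|=2\}$ is a centrally symmetric sphere of dimension $L+1$. The positive and negative parts $y^+,y^-$ of any of its points belong to the simplex and have disjoint supports.

Let $\operatorname{med}y$ be the median of the coordinates, the two middle values being averaged when $n$ is even. This function is continuous and odd. Let $\mathcal Y$ be its zero set on the sphere.

For $y\in\mathcal Y$, each of $y^+,y^-$ has at most $\lfloor n/2\rfloor=k+1$ nonzero coordinates. Call $(\Delta,\Delta')$ *admissible* if these are the smallest cells containing $y^+$ and $y^-$, respectively, for some $y\in\mathcal Y$. They lie in disjoint faces of dimension at most $k$. Hence at most $Cm^k$ cells occur in admissible pairs.

Every $y\in\mathcal Y$ satisfies an equation $y_i=0$ or $y_i+y_j=0$. Thus $\mathcal Y$ lies in finitely many fixed polytopes of dimension $L$, and is covered by $Cm^L$ balls of radius $1/m$. The maps $y\mapsto y^\pm$ are 1-Lipschitz, so there are at most $Cm^L$ admissible pairs.

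*Step 3: a forced error.* Extend $v\mapsto T(X_v)$ and $v\mapsto T_0(X_v)$ affinely over each cell, obtaining continuous maps $\tau$ and $\tau_0$. By the Borsuk–Ulam theorem, the odd map

$$y\mapsto\big(\tau(y^+)-\tau(y^-),\ \operatorname{med}y\big)\in\mathbb R^{L+1}$$

has a zero on the sphere. Replacing $y$ by $-y$ if necessary, we may suppose that $\tau_0(y^-)\ge\tau_0(y^+)$.

Let $(\Delta,\Delta')$ be the corresponding admissible pair. A weighted average of the scores $h(x_\Delta,X_{v'})$, $v'\in\Delta'$, is then at least a weighted average of the scores $h(x_\Delta,X_v)$, $v\in\Delta$. Consequently

$$h(x_\Delta,X_{v'})\ge h(x_\Delta,X_v)\quad\text{for some }v\in\Delta,\ v'\in\Delta'.$$

This happens for every realization of the normal vectors. Either $U(x_\Delta,X_v)>1/Q$, or the triple belongs to the event defining $B$. By (1), Step 2 and the union bound,

$$1\le C(m^kA+m^LB).$$

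Thus $A\ge c\lambda^{-k}$ or $B\ge c\lambda^{-L}$. Apply Lemma 1. Q.E.D.

The construction for the upper bound is related to that of neighborly polytopes [11]. Each pattern stores $k$ long codes, and the observation consults only the one it can read most safely.

PROOF OF THE UPPER BOUND. The term $Q\lambda^{-L}$ comes from Theorem 1. For the other term, put $b=\lceil\log_2(Q\lambda^k)\rceil$ and $N=2^b$, and take $k$ disjoint groups of $b$ measurements.

Identify the $N$ sign patterns of a group with the $N$th roots of unity. Let $\omega_j(z)$ be the root given by the $j$th group of $z$. The point $\omega(z)=(\omega_1(z),\dots,\omega_k(z))$ lies on the sphere of radius $k^{1/2}$ in $\mathbb C^k$.

For a root $\eta$, consider the cap

$$H_{j,\eta}=\{y:\operatorname{Re}(y_j\bar\eta)\ge\cos(\pi/2N)\}$$

on this sphere. It contains $\omega(z)$ exactly when $\omega_j(z)=\eta$. No such cap contains the point whose coordinates all equal $\exp(i\pi/N)$. Stereographic projection from that point therefore carries every cap to a closed ball in $\mathbb R^{2k-1}\subseteq\mathbb R^L$. Let $T(z)$ be the image of $\omega(z)$.

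The *margin* of a group in the observation $x$ is the least $|x_i|$ in that group. Let $j$ be a group of greatest margin, and let $S(x)$ be the center of the image of $H_{j,\omega_j(x)}$.

If $\omega_j(X)=\omega_j(x)$, then $T(X)$ lies in this ball. Any $T(Z)$ at least as near to the center also lies in it, which forces $\omega_j(Z)=\omega_j(x)$. In this case $U\le2^{-b}$.

Given $x$, the signs of $X_i$ and $x_i$ differ with probability $\Phi(-\lambda|x_i|)$. If $i$ belongs to the chosen group, the other $k-1$ groups all have margin at most $|x_i|$. Given $x_i$, this has probability at most $(b|x_i|)^{k-1}$. Summing over the $kb$ coordinates gives

$$\Pr\{\omega_j(X)\ne\omega_j(x)\}\le kb\int_0^\infty(bs)^{k-1}\Phi(-\lambda s)\,ds\le C(b/\lambda)^k.$$

Hence $P_Q\le C(b/\lambda)^k+Q2^{-b}\le C(\ln(Q\lambda)/\lambda)^k$. Q.E.D.

### 3.2 *The Symmetry Effect*

The preceding system treats the file and the observation differently. Such asymmetry is known to help in binary hashing [12]. The next theorem gives its value here.

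THEOREM 3. *If $\lambda\ge1$ and $Q\ge2$, then*

$$c\min\{Q\lambda^{-L},\ \lambda^{-1}\}\le P^{\rm sym}\le C\min\{Q\lambda^{-L},\ \lambda^{-1}\ln(Q\lambda)\}.$$

PROOF. Projection on $L$ coordinates has $U\le C|T(X)-T(x)|^L$, so $F\le C\lambda^{-L}$. Alternatively, map the sign patterns of $b=\lceil\log_2(Q\lambda)\rceil$ coordinates to distinct points. The last calculation, with $k=1$, gives $P_Q\le Cb/\lambda$. This proves the upper bound.

For $L\le2$ the lower bound follows from Theorem 2. For $L\ge3$ we adapt the geometric separator arguments of [13, 14].

Let $\nu$ be the law of $T(X)$, and put $\delta=9^{-L}/2$. If $\nu$ has an atom of mass at least $\delta$, then $P_Q\ge\delta^2$. Otherwise the infimum of the radii of closed balls of mass at least $\delta$ is positive. Rescale $T$ so that it is $3/4$.

Some closed ball $J$ of radius 1 then has mass at least $\delta$. The concentric ball $2J$ has mass at most $1/2$, since it is covered by $9^L$ balls of radius $1/2$.

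Let $m=\lceil\pi/(2\arccos\rho)\rceil\le C\lambda$, $\theta=\pi/2m$ and $\kappa=\rho/\cos\theta\le1$. With independent standard normal vectors $G,G',\zeta_j$, put

$$X_j=\kappa^{1/2}(G\cos j\theta+G'\sin j\theta)+(1-\kappa)^{1/2}\zeta_j,\qquad0\le j\le m.$$

Each consecutive pair has the law of $(x,X)$, and $X_0,X_m$ are independent. With probability at least $\delta/2$, the path $T(X_j)$ starts in $J$ and ends outside $2J$. Its steps up to the first exit from $2J$ then have total length at least 1. So if

$$W=\min(1,|T(x)-T(X)|)\,\mathbf 1\{T(x)\in2J\},$$

we have $EW\ge\delta/2m\ge c/\lambda$.

For $y\in2J$ define

$$g(y)=\inf_{0<s\le1}s^{-L}\nu\{y':|y'-y|\le s\}.$$

Each $y$ with $g(y)<a$ is the center of a ball of radius $s_y\le1$ and mass less than $as_y^L$. By Vitali's covering lemma, these points are covered by a countable subfamily of the balls whose concentric fifths are disjoint. Comparison of volumes gives $\sum(s_y/5)^L\le3^L$ over this subfamily. Hence

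$$\nu\{y\in2J:g(y)<a\}\le15^La.$$

Since $L\ge3$, it follows that $\int_{2J}g^{-1/(L-1)}d\nu\le C$.

When $T(x)\in2J$ we have $W\le(U/g(T(x)))^{1/L}$. Hölder's inequality on the event $U\le1/Q$ now yields

$$c/\lambda\le EW\le A+CB^{1/L}.$$

Thus $A\ge c/\lambda$ or $B\ge c\lambda^{-L}$. Apply Lemma 1. Q.E.D.

Theorems 1–3 are collected in Table I.

TABLE I. THE LEAST ERROR IS $\lambda^{-\gamma+o(1)}$, WHERE $Q=\lceil\lambda^r\rceil$, $L$ AND $r>0$ ARE FIXED, AND $\lambda\to\infty$

| Class of systems | Exponent $\gamma$ |
|---|---|
| Linear | $\max(L-r,\ 0)$ |
| Symmetric | $\max(L-r,\ 1)$ |
| All distance systems, or all $L$-feature systems | $\max(L-r,\ \lceil L/2\rceil)$ |

### 3.3 *The Dimensional Effect*

The constants in Theorem 2 depend on $L$, so that theorem cannot detect a factor $2^{1/2}$ per feature. We now fix any $\lambda>0$ and put

$$t=\frac{\lambda^2}{2+\lambda^2},\qquad R_0=\tfrac12\ln\Big(1+\frac{\lambda^2}2\Big),\qquad R_1=\tfrac12R_0-\tfrac14\big(t-\ln(1+t)\big).$$

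Here $R_1\ge\frac25R_0$, as is seen by integrating the inequality $t/(1+t)\le1/(5(1-t))$. The ratio $R_1/R_0$ tends to $\frac12$ both as $\lambda\to0$ and as $\lambda\to\infty$.

THEOREM 4. *For every $\lambda>0$ and $\epsilon>0$ there is $c(\lambda,\epsilon)>0$ such that, for all $L\ge1$ and $Q\ge2$,*

$$c(\lambda,\epsilon)\min\{Q,\exp(LR_1)\}\exp(-L(R_0+\epsilon))\le P^*\le Q\exp(-LR_0).$$

Thus $P^*=Q\exp(-LR_0+o(L))$ for $Q\le\exp(LR_1)$, and in particular for $Q\le(1+\lambda^2/2)^{L/5}$. For large $\lambda$, the factor $\exp(-R_0)$ contributed by each feature is asymptotic to Bledsoe's $2^{1/2}\sigma_E/\sigma$.

Two lemmas are needed. The first combines Gromov's waist argument [15], in the form used for odd maps by Akopyan and Karasev [16], with a decomposition into normal laws like the one Klartag [17] obtained for holomorphic maps by stochastic localization.

LEMMA 2. *Let $M:\mathbb R^K\to\mathbb R^d$ be continuous and odd. There is a random pair $(a,\Sigma)$, with the same law as $(-a,\Sigma)$, such that almost surely*

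$$M(a)=0,\qquad0\preceq\Sigma\preceq I,\qquad\operatorname{rank}\Sigma\le d,$$

*and such that the mixture of the laws $N(a,\Sigma)$ is $N(0,I)$.*

PROOF. If $K\le d$, take $(0,I)$. Otherwise fix $0<\delta<1$. Let $J_0,\dots,J_N$ be linear isometries from $\mathbb R^{d+1}$ onto coordinate subspaces of $\mathbb R^K$, each such subspace occurring $\lceil\delta^{-3}\rceil$ times.

A *labeling* of the complete binary tree of depth $N$ assigns a unit vector $\theta\in\mathbb R^{d+1}$ to each vertex, including the root, with opposite vectors at siblings. The labelings form a product of $2^N$ spheres of dimension $d$.

Starting with $(0,I)$ above the root, pass down the tree. A vertex of depth $j$ with label $\theta$ makes the replacement

$$(a,\Sigma)\mapsto(a+p,\ \Sigma-pp^{\mathsf T}),\qquad p=\delta\Sigma^{1/2}J_j\theta.$$

The matrices remain between $0$ and $I$.

We claim that some labeling gives $M(a)=0$ at every leaf. For a vertex $\omega$, let $m_\omega$ be the sum of $M(a)$ over the leaves of its subtree. Assign $m_\omega$ to the root, and $m_\omega-m_{\omega'}$ to any other vertex $\omega$ with sibling $\omega'$. This defines a continuous map $\Psi$ from the labelings to a vector space of the same dimension $d2^N$.

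The map $\Psi$ commutes with tree automorphisms and with negation of all labels. These generate a group of order $2^{2^N}$. The action on labelings is free, because negation changes the root label and every nontrivial tree automorphism exchanges two siblings.

Deleting the last coordinate of every label is another equivariant map into the same space. Its $2^{2^N}$ zeros are transversal and form one orbit. The associated vector bundle on the closed quotient manifold therefore has nonzero mod 2 Euler number, so every continuous section has a zero. At a zero of $\Psi$ all the $m_\omega$ vanish. This proves the claim.

Fix such a labeling, choose a leaf uniformly, and multiply $a$ by an independent random sign. Given the past, each step is then $\pm p$ with equal probabilities. Along every path $|p|\le\delta$ and $\sum pp^{\mathsf T}\preceq I$. In particular $E|a|^2\le K$.

For $\delta|y|\le1$, a step multiplies $\exp(i\langle y,a\rangle-y^{\mathsf T}\Sigma y/2)$, in conditional mean, by

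$$\cos\langle y,p\rangle\,\exp(\langle y,p\rangle^2/2)=1+O(\langle y,p\rangle^4).$$

Summing these errors gives, at the leaf,

$$E\exp(i\langle y,a\rangle-y^{\mathsf T}\Sigma y/2)=\exp(-|y|^2/2)+O(\delta^2|y|^4).$$

The matrices decrease along the path. So the step at depth $j$ has $|p|^2\ge\delta^2\det(J_j^{\mathsf T}\Sigma J_j)$, where $\Sigma$ is the final matrix. Since $\sum|p|^2\le K$, the principal minors of $\Sigma$ of order $d+1$ have sum at most $K\delta$.

The laws of $(a,\Sigma)$ are tight, and any weak limit as $\delta\to0$ has the required properties. Q.E.D.

LEMMA 3. *Let $0<\kappa<1$ and $\phi(y)=\Pr\{\kappa^{1/2}y+(1-\kappa)^{1/2}\zeta\in H\}$, where $\zeta$ is standard normal and $H$ is a Borel set. Let $\mu$ be a normal law with covariance at most $I$. If $0<p\le\frac12$ and $\int\phi\,d\mu\ge p$, then*

$$\int\ln\phi\,d\mu\ge-C_\kappa\ln(1/p),$$

*where $C_\kappa$ depends only on $\kappa$.*

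PROOF. We may assume $0<\phi<1$. By the Neyman–Pearson lemma, $\psi=\Phi^{-1}(\phi)$ is Lipschitz with constant $(\kappa/(1-\kappa))^{1/2}$.

With $\mu$-probability at least $p/2$ we have $\phi\ge p/2$, and hence $\psi\ge-(2\ln(2/p))^{1/2}$. By Gaussian concentration, $\psi$ has mean at least $-C_\kappa(\ln(1/p))^{1/2}$ and variance at most $C_\kappa$. Now use $\ln\Phi(\psi)\ge-2-\min(\psi,0)^2$. Q.E.D.

PROOF OF THEOREM 4. The upper bound follows from Theorem 1 and Lemma 1. For the lower bound, fix a system and put $d=L+1$. We write $D$ for relative entropy and use the standard inequality

$$\ln\int\phi\,d\mu\ge\int\ln\phi\,d\tilde\mu-D(\tilde\mu\|\mu).\tag{2}$$

*Step 1: smoothing.* Choose $\rho'\in(\rho,1)$ and put $\kappa=\rho/\rho'$. Let $(x',X',Z')$ follow the model with correlation $\rho'$. Multiplying this triple by $\kappa^{1/2}$ and adding independent noise of covariance $(1-\kappa)I$ produces $(x,X,Z)$.

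Let $\alpha(x',X')$ and $\beta(x',X',Z')$ be the conditional probabilities of the events defining $A$ and $B$. Both have the form required by Lemma 3. Until the last step, $t,R_0,R_1$ and the error $e$ refer to the model with correlation $\rho'$. Put

$$w=\frac{X'+Z'}{2^{1/2}},\qquad v=\frac{X'-Z'}{2^{1/2}},\qquad u=t^{1/2}v+(1-t)^{1/2}e.$$

Then $w,u$ are independent standard normal vectors, and

$$x'=2^{-1/2}\rho'w+(1-\rho'^2/2)^{1/2}u.$$

Given $w$ and $u$, the law of $v$ is $N(t^{1/2}u,(1-t)I)$.

*Step 2: an odd map.* Let $Y=(T(X)-T(Z),\,T_0(X)-T_0(Z))\in\mathbb R^d$, and

$$\Theta_w(a)=\Big\{\theta\in\mathbb R^d:\Pr\{\langle\theta,Y\rangle\le0\mid w,\,u=a\}<\frac1{d+1}\Big\}.$$

For fixed $\theta$ the probability is continuous in $(w,a)$, because $(X,Z)$ is conditionally normal with a fixed nonsingular covariance. Changing the sign of $a$ exchanges $X$ and $Z$, so $\Theta_w(-a)=-\Theta_w(a)$.

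The convex hull of $\Theta_w(a)$ does not contain $0$. Otherwise, by Carathéodory's theorem, at most $d+1$ events, each of probability less than $1/(d+1)$, would cover all outcomes.

Let $\mathcal N_w$ be the set of $a$ for which $\Theta_w(a)$ is empty. It is closed, symmetric, and contains $0$. On its complement, a partition of unity gives a continuous $\theta(a)$ in the convex hull of $\Theta_w(a)$. Then $\frac12(\theta(a)-\theta(-a))$ lies in the same hull and is nonzero.

Normalize this vector, multiply it by $\operatorname{dist}(a,\mathcal N_w)$, and extend by zero. The result is a continuous odd map into $\mathbb R^d$ with zero set $\mathcal N_w$.

Apply Lemma 2 for each $w$. The resulting laws can be chosen measurably in $w$. Indeed, the laws satisfying the other conclusions of the lemma form a weakly compact set. The requirement that $a\in\mathcal N_w$ almost surely is jointly closed in $w$ and the law, so a Borel selection exists. We obtain a random triple $\omega=(w,a,\Sigma)$ with the same law as $\bar\omega=(w,-a,\Sigma)$.

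*Step 3: a change of measure.* Put $s=t/(1-t)$. With $w$ held fixed, define two laws of $(u,v)$:

$$\begin{aligned}
\mu_\omega&:\quad u\sim N(a,\Sigma),& v\mid u&\sim N(t^{1/2}u,(1-t)I);\\
\tilde\mu_\omega&:\quad u\sim N(a,\Sigma(I+s\Sigma)^{-1}),& v\mid u&\sim N(t^{1/2}a,(1-t)I).
\end{aligned}$$

The mixture of the $\mu_\omega$ is the true law.

Under $\tilde\mu_\omega$, the observation $x$ is independent of $Y$, and $Y$ has its conditional law given $w$ and $u=a$. The event $h(x,Z)\ge h(x,X)$ is the event $\langle(S(x),1),Y\rangle\le0$. Since $a\in\mathcal N_w$,

$$\int(\alpha+\beta)\,d\tilde\mu_\omega\ge\frac1{d+1}.\tag{3}$$

The covariance of $(x',X',Z')$ under $\tilde\mu_\omega$ is at most $I$, so Lemma 3 applies.

Let $\ell_i\le1$ be the nonzero eigenvalues of $\Sigma$, of which there are at most $d$. The formula for the relative entropy of normal laws gives

$$D(\tilde\mu_\omega\|\mu_\omega)=\tfrac12\sum_i\ln(1+s\ell_i)\le dR_0.\tag{4}$$

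We also need the marginal laws of $e=(u-t^{1/2}v)/(1-t)^{1/2}$, denoted by a superscript $e$. Their means agree. In an eigendirection with eigenvalue $\ell$, the variance is $t+(1-t)\ell$ under $\mu_\omega$ and $t+\ell/(1-t+t\ell)$ under $\tilde\mu_\omega$. The ratio of the second to the first is $1+q$, where

$$0\le q=\frac{t\ell\,[1+(1-t)(1-\ell)]}{\ell+t(1-t)(1-\ell)^2}\le t+t(1-\ell).$$

This direction contributes $\frac12(q-\ln(1+q))$ to $D(\tilde\mu^e_\omega\|\mu^e_\omega)$, and contributes nothing if $\ell=0$.

The function $q-\ln(1+q)$ is increasing and 1-Lipschitz for $q\ge0$, while $\ln(1+s\ell)\le2R_0-t(1-\ell)$. Adding the two contributions gives

$$D(\tilde\mu_\omega\|\mu_\omega)+D(\tilde\mu_\omega^e\|\mu_\omega^e)\le d\big[R_0+\tfrac12(t-\ln(1+t))\big]=2d(R_0-R_1).\tag{5}$$

*Step 4: the two kinds of error.* Let $\Omega$ be the set of $\omega$ with $\int\beta\,d\tilde\mu_\omega\ge1/(2d+2)$.

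Suppose first that $\Pr(\Omega)\ge\frac14$. Apply (2), (4) and Lemma 3 to each $\omega\in\Omega$, and average. This gives

$$B\ge\tfrac14(2d+2)^{-C_\kappa}\exp(-dR_0).\tag{6}$$

Otherwise the event that neither $\omega$ nor $\bar\omega$ belongs to $\Omega$ has probability at least $\frac12$. Let $\tilde\mu$ be the mixture of the $\tilde\mu_\omega$ conditioned on this event. By (3) and Lemma 3,

$$\int\ln\alpha\,d\tilde\mu\ge-C_\kappa\ln(2d+2).$$

Write $D[\cdot]$ for the relative entropy of a marginal of $\tilde\mu$ with respect to the true marginal. The law $\tilde\mu$ is invariant under $(u,v)\mapsto(-u,-v)$, that is, under $(X',Z',e)\mapsto(Z',X',-e)$. Under the true law, $X',Z',e$ are independent. Therefore

$$\begin{aligned}
2D[X',e]&=D[X',e]+D[Z',e]\\
&\le D[X',Z',e]+D[e]\\
&\le2\ln2+2d(R_0-R_1).
\end{aligned}$$

The first inequality says that the conditional mutual information of $X'$ and $Z'$ given $e$ is nonnegative. The second follows from (5) by the chain rule and data processing, the conditioning of $\omega$ costing at most $\ln2$ in each term.

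Since $\alpha$ is a function of $(X',e)$, inequality (2) gives

$$A\ge\tfrac12(2d+2)^{-C_\kappa}\exp(-d(R_0-R_1)).\tag{7}$$

Thus (6) or (7) holds for every system. Choose $\rho'$ so near to $\rho$ that $R_0$ and $R_0-R_1$ change by less than $\epsilon/2$. The power of $2d+2$ is at least a constant multiple of $\exp(-\epsilon L/2)$, and Lemma 1 finishes the proof. Q.E.D.

## 4. *Summary and Comments*

Bledsoe's doubts about nonlinear transformations are justified for populations of moderate size. For fixed $L$ and $Q\le\lambda^{\lfloor L/2\rfloor}$, such transformations gain at most a constant factor. For fixed $\lambda$ and $Q\le\exp(LR_1)$, they gain nothing in the exponential rate.

For larger populations, with $L$ fixed and $\lambda$ large, the conclusion is different. Linear features fail at about $\lambda^L$ categories. Nonlinear features handle any fixed power of $\lambda$, with error at most $\lambda^{-\lceil L/2\rceil+o(1)}$. The least average searched fraction gives no sign of this, since it is of order $\lambda^{-L}$ for both classes.

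The lower bounds assume no continuity of the features and are uniform in $K$. They therefore hold when the available data, such as photographs, are arbitrary fixed functions of the normal variables. For Theorem 3 the same function must be used for the file and the observation.

The lower bounds of Theorems 2 and 4 also hold for any jointly normal pattern and observation whose canonical correlations are at most $\rho$. That case is simulated by adding noise to the observation, taken from raw coordinates which $T$ and $T_0$ ignore.

Three matters are not settled here: the exact logarithmic factors in Theorems 2 and 3, the least error when $K$ is also fixed, and the exponential rate in Theorem 4 for $Q>\exp(LR_1)$.

## REFERENCES

1. BLEDSOE, W. W. Some results on multicategory pattern recognition. *J. ACM 13* (1966), 304–316.
2. WESTOVER, M. B., AND O'SULLIVAN, J. A. Achievable rates for pattern recognition. *IEEE Trans. Inform. Theory 54* (2008), 299–320.
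3. KLINDT, D., LECUN, Y., AND BALESTRIERO, R. When does LeJEPA learn a world model? arXiv:2605.26379.
4. ARVANITAKIS, D., CHATZIAFRATIS, V., AND LUO, Y. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346.
5. HATAMI, H., HOSSEINI, K., AND MENG, X. A Borsuk–Ulam lower bound for sign-rank and its applications. *Proc. STOC*, 2023.
6. FRICK, F., HOSSEINI, K., AND VASILEUSKI, A. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510.
7. BINDUA, R., HATAMI, H., KARIMI, H., AND ROBERE, R. Lower bounds for approximate sign rank. arXiv:2605.01038.
8. ZHENG, C., ACHANTA, R., AND BENJAMINI, Y. Extrapolating expected accuracies for large multi-class problems. arXiv:1712.09713.
9. BLAGOJEVIĆ, P. V. M., FRICK, F., AND ZIEGLER, G. M. Tverberg plus constraints. *Bull. London Math. Soc. 46* (2014), 953–967.
10. EDELSBRUNNER, H., AND GRAYSON, D. R. Edgewise subdivision of a simplex. *Discrete Comput. Geom. 24* (2000), 707–719.
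11. GALE, D. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math. 7* (1963), 225–232.
12. NEYSHABUR, B., ET AL. The power of asymmetry in binary hashing. *Proc. NIPS*, 2013.
13. MILLER, G. L., TENG, S.-H., THURSTON, W., AND VAVASIS, S. A. Separators for sphere-packings and nearest neighbor graphs. *J. ACM 44* (1997), 1–29.
14. HAR-PELED, S. A simple proof of the existence of a planar separator. arXiv:1105.0103.
15. GROMOV, M. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal. 13* (2003), 178–215.
16. AKOPYAN, A., AND KARASEV, R. Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.
17. KLARTAG, B. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. arXiv:1702.02315.
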